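# A Dichotomy for SQL Queries on Deep Homomorphism Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Homomorphism Networks (DHNs) pass messages along conjunctive queries, so it is natural to ask which SQL queries they can compute. We answer this question for two large classes: self-join-free first-order queries with arbitrary nesting, and COUNT DISTINCT queries over Boolean combinations of conjunctive queries, self-joins included. For both we prove a decidable dichotomy. Either one ReLU network with sum aggregation computes the query on all databases, or no DHN does, whatever its depth, width, activation and aggregation functions. In the second case, even networks with identifiers and a linear order need almost linear size. This holds at finite precision and any depth, and for ReLU networks of bounded depth over the reals. A self-join-free classifier is on the easy side exactly if it is definable with unary quantifier alternation (UQAFO). Consequently, UQAFO is the largest fragment of first-order logic captured by DHNs whose syntax ignores the names of relations.

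## 1 Introduction

Graph neural networks (GNNs) are increasingly applied to relational databases, where the standard measure of expressive power is SQL and its core, first-order logic (FO). Deep Homomorphism Networks [14] suit this setting. A layer evaluates some joins, aggregates the results for each database value, and feeds the aggregates to a neural network. DHNs also coincide with the monadic neuro-relational programs of [20].

Ten Cate, Funk, Kimelfeld, Lutz, Schönherr and Soeteman [3] began the comparison of DHNs with FO and SQL. They showed that max aggregation yields exactly the unary negation fragment UNFO. They introduced the unary quantifier alternation fragment UQAFO, proved that sum aggregation strictly exceeds it, and gave an upper bound in a counting logic. These results do not tell us whether a given query outside UQAFO can be computed. Take the customers who have bought a product from every category:

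$$\eta(x)=\forall y\,\big(\mathsf{Category}(y)\to\exists z\,(\mathsf{Bought}(x,z)\wedge \mathsf{In}(z,y))\big).$$

The usual methods do not settle such a case. Patterns can be arbitrary, so no level of the Weisfeiler–Leman hierarchy bounds all DHNs. Counting can verify FO properties in unexpected ways [3, 9, 12], which obstructs characterizations in the style of Barceló et al. [2]. Lower bounds for GNNs with identifiers typically rest on two-party communication [13], but a single join already solves two-party set disjointness.

**Our contributions.** We classify the queries that count, for each $x$, the tuples $\bar y$ satisfying a formula $\varphi(x,\bar y)$. Classifiers are the case where $\bar y$ is empty. The formula may be of either of two kinds:

- an arbitrary self-join-free FO formula (Theorem 4);
- a Boolean combination of conjunctive queries, with arbitrary self-joins (Theorem 7).

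Every such query is *tame* or *hard*, and one can decide which. A tame query is computed by one ReLU network on all databases. A hard query is computed by no DHN, even if the depth may grow with the number $n$ of values. When identifiers and built-in relations are added, a hard query still requires depth × width × word length $\Omega(n)$. With exact real arithmetic and bounded depth, it requires $\Omega(n/\log n)$ ReLU neurons. The query $\eta$ is hard, and for it both bounds are optimal up to a logarithmic factor.

A self-join-free classifier is tame exactly if it is equivalent to a UQAFO formula. This yields a converse to the inclusion proved in [3]: among the fragments of FO defined by how variables, connectives and quantifiers are used, UQAFO is the largest that DHNs capture (Corollary 5). Some restriction on the queries is unavoidable, since expressibility is undecidable for full FO.

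Two earlier classifications are closest to ours. Chen, Flum, Liu and Xun [6] determine the FO prefix classes whose sentences can be decided from finitely many homomorphism counts. That model has no layers, embeddings or identifiers, and the classification concerns whole prefix classes. Göbel, Goldberg and Roth [10] determine the Weisfeiler–Leman dimension needed to count the answers to a conjunctive query, which gives lower bounds only for patterns of small treewidth. Identifiers in ordinary GNNs are studied in [13, 19]. Full proofs of our results are in the appendix.

## 2 Preliminaries

**Databases and Queries.** We write $[n]=\{1,\dots,n\}$. A *database* $D$ consists of a finite nonempty set $\mathsf{dom}(D)$ of values and a set of facts over a finite schema. To recover the active domain convention of [3], add a unary relation that lists the domain and that the query does not use. Two distinct values are adjacent in the *Gaifman graph* if they occur in a common fact.

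A *query* assigns an integer to each pair $(D,a)$ with $a\in\mathsf{dom}(D)$. For an FO formula $\varphi(x,\bar y)$, the query $\#\bar y\,\varphi$ returns the number of tuples $\bar e$ with $D\models\varphi(a,\bar e)$. In SQL terms, this is COUNT DISTINCT grouped by $x$. All queries in this paper are integer linear combinations of such queries. A formula is *self-join-free* if it does not use equality and no relation symbol occurs twice. A *conjunctive query* (CQ) is built from atoms and equalities by $\wedge$ and $\exists$.

**Deep Homomorphism Networks.** We follow [3]. A *homomorphism query* consists of a database $F$ with a distinguished root, called its *pattern*, a *transformation function* $\mu_v$ for each $v\in\mathsf{dom}(F)$, and an *aggregation function* $\mathsf{agg}$ on multisets. Given an embedding $\lambda\colon\mathsf{dom}(D)\to\mathbb R^d$, its result at $a$ is

$$\mathsf{agg}\,\Big\{\!\!\Big\{\prod_{v\in\mathsf{dom}(F)}\mu_v(\lambda(h(v)))\ \Big|\ h\colon F\to D\text{ a homomorphism mapping the root to }a\Big\}\!\!\Big\}.$$

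Products and aggregation are componentwise, and patterns may be disconnected. A *layer* evaluates finitely many homomorphism queries and applies a *combination function* to obtain the next embedding. A DHN is a sequence of layers. We absorb the classification function into the last layer and say that a DHN *computes* a query if the final embedding of each value is the query result there.

Our lower bounds allow a different network for each database size.

**Definition 1 (Families).** A *family* is a sequence $(\mathcal N_n)_{n\ge1}$ of DHNs whose patterns come from one finite set. It computes a query if each $\mathcal N_n$ does so on all databases with domain contained in $[n]$. We consider three kinds.

1. In an *anonymous* family, the initial embedding is empty. Depth, dimensions and all functions are unrestricted.
2. In a *finite-precision* family, the aggregations are sum, mean and max. Every output coordinate of a transformation function has the form $j/2^p$ with $j\in\mathbb Z$ and $|j|\le4^p$. The functions are otherwise unrestricted. The *cost* of $\mathcal N_n$ is $Lw(p+\log n)$, where $L$ is the number of layers and $w$ is the largest total output dimension of the homomorphism queries in a layer. All of $L,w,p$ may depend on $n$.
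3. In an *exact* family, the aggregation is sum and the number of layers is bounded. Transformation and combination functions are feed-forward networks with real weights and linear, ReLU or threshold neurons. The *size* of $\mathcal N_n$ is its number of nonlinear neurons.

In kinds 2 and 3, $\mathcal N_n$ may use any fixed initial embedding of $[n]$, such as identifiers. Its patterns may also use fixed built-in relations on $[n]$, such as order and arithmetic.

A DHN in the sense of [3] is a constant anonymous family.

**Tame and Hard Queries.** We use the modal presentation of UQAFO from [3, Section 4]. A *flat* formula is a Boolean combination of atoms, equalities and UQAFO formulas. A *UQAFO formula* is a formula $\exists\bar z\,\theta$ with at most one free variable, where $\theta$ is flat and $\bar z$ may be empty.

**Definition 2.** A query is *tame* if it is an integer linear combination of queries $\#\bar y\,\theta$ with $\theta$ flat. It is *hard* if all of the following hold:

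1. no anonymous family computes it;
2. every finite-precision family that computes it has cost $\Omega(n)$;
3. every exact family that computes it has size $\Omega(n/\log n)$.

The following lemma is essentially in [3]. It implies that no query is both tame and hard.

**Lemma 3.** *Every tame query is computed on all databases by a single DHN with sum aggregation, ReLU networks and empty initial embedding, whose transformation functions only produce the values 0 and 1.*

## 3 Queries without Self-Joins

Excluding self-joins is a standard setting for dichotomies in database theory; see [8] for queries with negation. Our main theorem covers all of FO in this setting.

**Theorem 4.** *Let $\varphi(x,\bar y)$ be self-join-free.*

1. *The query $\#\bar y\,\varphi$ is tame or hard.*
2. *It is tame if and only if $\varphi$ is equivalent to a flat formula. In particular, a self-join-free classifier is expressible by a DHN if and only if it is equivalent to a UQAFO formula.*
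3. *It is decidable which case holds. In the tame case, a network can be constructed from $\varphi$.*

The proof pushes quantifiers inwards, starting at the leaves. The process gets stuck when $\forall y$ meets an existential subformula that depends on $y$ and on a second variable, or in the dual situation. We show that such subformulas can either be deleted without changing the meaning, or be made to encode a hard communication problem.

The test for deletion is semantic, because quantifiers can make one connective behave like another. For example,

$$\exists v\,\forall y\,\exists z\,\big((A(z)\vee P(x,y))\wedge(B(z)\vee S(y,v))\big)$$

is hard, although it becomes tame when the unary atoms are dropped. If $A$ and $B$ are nonempty and disjoint, the subformula starting with $\exists z$ expresses $P(x,y)\vee S(y,v)$.

Theorem 4 also has consequences for formulas with self-joins and equality. Call a set of FO formulas *schematic* if it is closed under replacing the relation symbol or equality sign in one atom by a fresh symbol of the same arity. UQAFO, UNFO, the guarded fragment, the finite-variable fragments and the quantifier prefix classes are all schematic.

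**Corollary 5.** *Let $\mathcal L$ be schematic. Either every classifier in $\mathcal L$ is equivalent to a UQAFO formula, or $\mathcal L$ contains a hard classifier.*

Thus no schematic fragment improves on UQAFO, even for finite-precision networks with identifiers and polylogarithmic cost. Individual formulas with self-joins can do so: the PQR-orders of [3] are definable in FO and by a DHN, but not in UQAFO. Such formulas cannot be recognized effectively.

**Proposition 6.** *It is undecidable whether a given FO classifier is expressible by a DHN.*

## 4 Counting Distinct Answers

We now admit self-joins and let $\varphi(x,\bar y)$ be a Boolean combination of CQs. This covers SELECT DISTINCT blocks with equijoins, combined by UNION, INTERSECT and EXCEPT.

We use the expansion of Chen and Mengel [5]. Represent a CQ as $Q=(A,x,Y)$, where $A$ is the database formed by its variables and atoms, $x$ is the root, and $Y\subseteq\mathsf{dom}(A)\setminus\{x\}$ is the set of counted variables. An *answer* at $a$ is the restriction to $Y$ of a homomorphism $A\to D$ that maps $x$ to $a$. The query $\#Q$ counts the answers.

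Write $Q\preceq Q'$ if some homomorphism $A\to A'$ preserves the root and maps $Y$ bijectively onto $Y'$. Call $Q$ and $Q'$ *similar* if $Q\preceq Q'\preceq Q$. A *reduced expansion* of a query is an expression $\sum_jc_j\,\#Q_j$ for it, with nonzero integers $c_j$ and pairwise dissimilar $Q_j$, each having the fewest variables in its similarity class.

Finally, $Q$ is *bridged* if the Gaifman graph of $A$ has a path between two distinct members of $\{x\}\cup Y$ that has at least one inner vertex and no inner vertex in $\{x\}\cup Y$.

**Theorem 7.** *Let $q=\#\bar y\,\varphi$, where $\varphi$ is a Boolean combination of CQs.*

1. *A reduced expansion of $q$ can be computed.*
2. *If none of its terms is bridged, then $q$ is tame. Otherwise $q$ is hard.*
3. *In the hard case, finite-precision families need cost $\Omega(n/\log n)$ even if the initial embedding is random and each output need only be correct with probability $2/3$.*

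For instance, $\#(y,z)\,(E(x,z)\wedge E(z,y))$ counts walks of length two and is a single homomorphism query. The query $\#y\,\exists z\,(E(x,z)\wedge E(z,y))$ counts their distinct endpoints and is hard. To isolate one term of the expansion, we use the cloning and interpolation method from counting complexity [5, 7].

## 5 A Lower Bound via Multiparty Communication

Both dichotomies use the same hardness criterion. For $K\ge2$ and $r\ge1$, consider bits $b(u,v,i)$ with $u,v\in\mathbb Z_r$ and $i\in[K]$. Set

$$\mathsf{or}_b(u,v)=\bigvee_i b(u,v,i),\qquad G_\forall(b)=\bigwedge_u\bigwedge_v\mathsf{or}_b(u,v),\qquad G_\exists(b)=\bigvee_u\bigwedge_v\mathsf{or}_b(u,v).$$

Call $b$ *circulant* if $b(u,v,i)$ depends only on $v-u$ and $i$. A *$c$-encoding* maps each $b$ to a database $D(b)$ on a fixed domain so that:

- the presence of each possible fact depends on at most one bit;
- there is a fixed action of $\mathbb Z_r$ on the domain, with at most $c$ orbits, that is by automorphisms of $D(b)$ whenever $b$ is circulant.

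**Theorem 8.** *Let $q$ be a query, $q_0$ a tame query, and $G\in\{G_\forall,G_\exists\}$. Suppose that for every $K$ there is a $c$ such that, for every $r$, there are at most $c$ many $c$-encodings $D_1,D_2,\dots$ for which the results of $q$ and $q_0$ at all values of all $D_j(b)$ determine $G(b)$. Then $q$ is hard.*

We work in the number-on-forehead model [4], where player $i$ sees all bits except those with last index $i$. If patterns have fewer than $K$ facts, then each potential match is fully visible to some player. This is the observation of Håstad and Goldmann [11] on low-degree polynomials. The players can therefore simulate a layer by announcing partial aggregates for each of the $O(r)$ values, whereas $G$ requires $\Omega(r^2)$ bits.

The function $G_\forall$ is set disjointness, for which the linear bound is due to Rao and Yehudayoff [16], building on Sherstov [18]. We adapt their block argument to bound a norm, which also handles $G_\exists$ and exact real arithmetic. For anonymous families we use circulant inputs, on which $O(\log r)$ bits determine the entire computation at every depth.

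The bounds are nearly tight for $\eta$. With one-hot identifiers, one homomorphism query gives each customer a vector of purchase counts per category, and another gives the indicator vector of all categories. Comparing the two takes size $O(n)$ and cost $O(n\log n)$.

## 6 Conclusion and Limitations

For the two classes studied here, one can decide whether a DHN computes a given query. When it does, a fixed ReLU network suffices. When it does not, no choice of patterns, depth or aggregation functions helps, and identifiers help only at almost linear size. The obstruction is the same in every case: a projection whose result depends on two values and must then be counted or quantified in the opposite way.

**Limitations.** The lower bounds concern exact answers in the worst case and patterns of bounded size. They assume no integrity constraints, so they do not cover the encoding that adds a key to every tuple. For self-join-free queries, we leave bounded-error randomization open and give no elementary bound on the decision procedure. For networks with identifiers and unlimited precision, we treat only the exact families of Definition 1.

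## A Additional Material for Section 2

*Proof of Lemma 3.* Let $\theta(x,\bar y)$ be flat, and suppose the truth values of its UQAFO subformulas are stored as 0/1 coordinates of the embedding. The truth value of $\theta$ is an integer polynomial in the truth values of atoms, equalities and stored coordinates.

The sum of one monomial over all $\bar y$ is a homomorphism query with sum aggregation. To obtain it, identify equated variables, take the atoms as the facts of the pattern, and let $\mu_v$ be the conjunction of the coordinates mentioned for $v$. The combination function then computes $s=\#\bar y\,\theta$ linearly, and $\mathrm{ReLU}(s)-\mathrm{ReLU}(s-1)$ is the truth value of $\exists\bar y\,\theta$. The pattern with one value and no facts copies stored coordinates to the next layer.

By induction we can store all the UQAFO subformulas needed. A final layer forms the required linear combination of counts. ∎

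## B Proofs for Section 3

### B.1 Sorted Models and Normal Forms

Fix a self-join-free $\varphi$. We may assume that it is in negation normal form, has no vacuous quantifier, and has no variable that is bound twice or is both bound and free. By *literals* we mean the literals at its leaves. A literal containing a bound variable is *existential* or *universal* according to the innermost quantifier that binds one of its variables. The formulas we construct use these literals with their variables unchanged.

A *sorted model* $M$ gives each variable $z$ its own finite nonempty range $M_z$. It gives each literal an arbitrary truth value under each assignment to its variables.

Every database is a sorted model in which all ranges are equal. Conversely, surjections $s_z\colon V\to M_z$ turn a sorted model into a database on $V$. Define each relation so that its unique literal holds under an assignment exactly if it holds in $M$ under the image assignment, and omit tuples that match no assignment. By induction, all formulas built from the literals keep their truth values. Hence equivalence on databases and on sorted models coincide.

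**Definition 9 (Pieces).** Call a formula *narrow* if it has at most one free variable, and *wide* otherwise.

- An *∃-piece* is a formula $\exists z\,(\beta_1\wedge\dots\wedge\beta_t)$, $t\ge1$, where each $\beta_j$ has $z$ free and is an existential literal, an ∃-piece or a narrow ∀-piece.
- A *∀-piece* is a formula $\forall z\,(\beta_1\vee\dots\vee\beta_t)$, $t\ge1$, where each $\beta_j$ has $z$ free and is a universal literal, a ∀-piece or a narrow ∃-piece.

By induction, renaming and pulling out quantifiers turns each ∃-piece into $\exists\bar z\,\theta$ and each ∀-piece into $\neg\exists\bar z\,\theta$, with $\theta$ flat. Thus narrow pieces are equivalent to UQAFO formulas.

Let $\psi$ be a subformula of $\varphi$. Call its bound variables *inner* and its free variables *outer*. A *normal form* of $\psi$ is an equivalent formula built by $\wedge$ and $\vee$ from truth constants, literals and pieces, in which only inner variables are quantified and only outer variables are free. These outermost literals and pieces are its *components*.

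Negating $\varphi$ exchanges the existential and universal notions, so every statement below has a dual.

### B.2 Gluing Copies of a Model

Let $M$ be a sorted model for $\psi$ in which the outer variables have singleton ranges. Choose a finite nonempty set $C$ of *copies*. Give each outer variable a new finite nonempty range, and *attach* each value in it to some subset of $C$. Give each inner variable $z$ the range $M_z\times C$. Every assignment in the new ranges projects to an assignment in $M$.

An assignment is *aligned* if there is a copy $\kappa\in C$ that contains the values of all its inner variables. It is *attached* if $\kappa$ can moreover be chosen so that the values of all its outer variables are attached to $\kappa$. Define a sorted model $M^*$ on the new ranges as follows.

- A literal without inner variables has its truth value from $M$.
- Any other existential literal is true exactly if the assignment is attached and the literal is true in $M$ under the projection.
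- Any other universal literal is false exactly if the assignment is aligned and the literal is false in $M$ under the projection.

**Lemma 10.** *Consider a piece occurring at any depth in a normal form of $\psi$, and an assignment to its free variables in $M^*$.*

1. *An ∃-piece is true exactly if the assignment is attached and the piece is true in $M$ under the projection.*
2. *A ∀-piece is false exactly if the assignment is aligned and the piece is false in $M$ under the projection.*

*Proof.* We use simultaneous induction. An assignment to a single inner variable is both aligned and attached. By the induction hypothesis, a subpiece whose only free variable is inner therefore has its truth value from $M$.

Consider $\exists z\bigwedge_j\beta_j$ and a candidate witness $(e,\kappa)$. Each $\beta_j$ has $z$ free. So $\beta_j$ is true exactly if it is true in $M$ under the projection, the values of its free inner variables lie in $\kappa$, and the values of its outer variables are attached to $\kappa$. Every free variable of the piece is free in some $\beta_j$. Quantifying over $e$ and $\kappa$ gives Point 1.

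For $\forall z\bigvee_j\beta_j$ and a candidate counterexample $(e,\kappa)$, each $\beta_j$ is false exactly if it is false in $M$ under the projection and the values of its free inner variables lie in $\kappa$. This gives Point 2. ∎

Components have only outer variables free. Hence components that are literals or ∀-pieces keep their truth value from $M$. A component that is an ∃-piece is true exactly if it is true in $M$ and the values of its free variables are attached to a common copy.

**Lemma 11.** *Let $\nu$ be a normal form of $\psi$ and let $y$ be an outer variable. Obtain $\nu'$ by replacing with false every component that is a wide ∃-piece with $y$ free. If $\nu'\not\equiv\nu$, then there is an outer variable $x'\ne y$ such that, for all $K$ and $r$, there are sorted models $M(b)$ on fixed ranges with the following properties.*

1. *The variables $x'$ and $y$ range over $\mathbb Z_r$, and the other outer variables have singleton ranges.*
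2. *At $x'=u$ and $y=v$, the truth value of $\psi$ is $\mathsf{or}_b(u,v)$.*
3. *Each truth value of a literal depends on at most one bit.*
4. *$\mathbb Z_r$ acts on each range, with a number of orbits independent of $r$, and preserves $M(b)$ when $b$ is circulant.*

*Proof.* By monotonicity, $\nu'$ implies $\nu$. So some sorted model $M$ and some assignment satisfy $\nu$ but not $\nu'$. Outer variables are never quantified, so we may shrink their ranges to the assigned values.

For a downward closed family $\Delta$ of sets of outer variables, replace with false every ∃-piece component of $\nu$ whose set of free variables is not in $\Delta$. Let $\nu_\Delta$ be the truth value of the result in $M$. If $\Delta$ consists of $\{y\}$ and all sets without $y$, then $\nu_\Delta$ is the value of $\nu'$, which is false. If $\Delta$ contains all sets, then $\nu_\Delta$ is true.

Pass from the first family to the second by adding the missing sets in order of size. At some step we find a downward closed $\Delta$ and a set $U\notin\Delta$, all of whose proper subsets are in $\Delta$, such that

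$$\nu_\Delta\text{ is false}\qquad\text{and}\qquad\nu_{\Delta\cup\{U\}}\text{ is true.}$$

The set $U$ contains $y$ and some other variable $x'$.

Let $M(b)$ be the model $M^*$ with outer ranges as in Point 1, copies $C=\Delta\sqcup(\mathbb Z_r\times[K])$, and exactly the following attachments.

- A copy $W\in\Delta$ is attached to all values of all variables in $W$.
- A copy $(u,i)$ is attached to the value $u$ of $x'$, to the values $v$ of $y$ with $b(u,v,i)=1$, and to the values of the variables in $U\setminus\{x',y\}$.

Fix $x'=u$ and $y=v$. The outer variables whose values are attached to a copy $(u',i)$ form a subset of $U$. This subset is $U$ itself exactly if $u'=u$ and $b(u,v,i)=1$. Therefore the sets of variables whose values are attached to a common copy form the family $\Delta\cup\{U\}$ if $\mathsf{or}_b(u,v)$ holds, and the family $\Delta$ otherwise. Lemma 10 gives Point 2.

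A truth value of a literal depends on $b$ only if its inner values lie in one copy $(u,i)$ and it contains $y$, with some value $v$. It then depends only on $b(u,v,i)$. This gives Point 3. For Point 4, let $\mathbb Z_r$ translate the ranges of $x'$ and $y$ and the first coordinate of the copies $(u,i)$, and fix everything else. ∎

### B.3 Proof of Theorem 4

**The procedure.** We try to construct normal forms of all subformulas, from the leaves upwards. A literal is its own normal form. For conjunctions and disjunctions, combine the normal forms of the two parts.

For $\forall y\,\psi$, take the normal form $\nu$ of $\psi$ and the formula $\nu'$ of Lemma 11. If $\nu'\not\equiv\nu$, *fail*. Otherwise, write $\nu'$ as a conjunction of clauses over its components and distribute $\forall y$ over the conjunction. In each clause, apply $\forall y$ only to the disjunction of the components that have $y$ free, if there are any. Each such component is a ∀-piece, a narrow ∃-piece, or a literal whose innermost variable is $y$ and which is thus universal. We obtain ∀-pieces, and hence a normal form of $\forall y\,\psi$. Existential quantifiers are treated dually.

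If we reach a normal form of $\varphi$, there is a final stage. For each free variable in turn, perform the replacement of Lemma 11 and then its dual, which replaces wide ∀-pieces with true. Again, fail if a replacement does not preserve equivalence.

**Success.** If no step fails, every remaining component is a literal or a narrow piece. So $\varphi$ is equivalent to a flat formula and $\#\bar y\,\varphi$ is tame.

**Failure.** Suppose the procedure fails at $\forall y\,\psi$, and take $x'$ and $M(b)$ from Lemma 11. Extend $M(b)$ to $\varphi$ by giving all other variables singleton ranges. At each conjunction on the path from the root to $\forall y\,\psi$, make all literals in the subformula off the path constantly true. At each disjunction on the path, make them constantly false. This is consistent because no relation symbol occurs twice.

The connectives on the path now have no effect, and neither do the quantifiers on it, except possibly one that binds $x'$. There are three cases.

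- If $x'$ is existentially bound, then $\varphi$ has the truth value $G_\exists(b)$.
- If $x'$ is universally bound, then $\varphi$ has the truth value $G_\forall(b)$.
- If $x'$ is free, then $G_\forall(b)$ holds exactly if $\varphi$ holds under all assignments.

The conclusion of the last case also holds after a failure in the final stage, by Point 2 of Lemma 11. After a dual failure, the same statements hold for $\neg\varphi$.

Let $c$ bound the number of orbits in each range. Each range is the image of $V=\mathbb Z_r\times[c]$ under an equivariant surjection: send $(g,j)$ to the $g$-translate of a representative of the $j$-th orbit, repeating orbits if necessary. These surjections turn $M(b)$ into a database on $V$, and by Points 3 and 4 of Lemma 11 we obtain a $c$-encoding.

The results of $\#\bar y\,\varphi$ at all values determine whether $\varphi$ holds under all assignments, and whether it holds under none. They therefore determine $G_\forall(b)$ or $G_\exists(b)$, according to the case. Theorem 8 with $q_0=0$ shows that the query is hard. Since no query is both tame and hard, Points 1 and 2 follow.

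**Effectiveness.** It remains to decide whether $\nu\wedge\neg\nu'$ has a sorted model. We may give the outer variables singleton ranges and erase them from all literals. Components that are literals become truth values, and we try all choices for them.

Write each remaining existential literal as a fresh atom and each remaining universal literal as a negated fresh atom. By induction, every ∃-piece and the negation of every ∀-piece can be written with atoms, $\wedge$, $\exists$, and negations of narrow formulas. All components are now sentences. Hence $\nu\wedge\neg\nu'$ becomes a UNFO sentence. By Section B.1, it has a sorted model exactly if it has an ordinary finite model. Finite satisfiability of UNFO is decidable [17]. Finally, the proof of Lemma 3 is constructive. ∎

### B.4 Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* Suppose $\mathcal L$ has no hard classifier, and let $\varphi(x)\in\mathcal L$. Give every atom, including every equality, a fresh symbol. The result is self-join-free and belongs to $\mathcal L$. By Theorem 4, it is equivalent to a UQAFO formula. Substituting the original symbols back yields a UQAFO formula equivalent to $\varphi$. ∎

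*Proof of Proposition 6.* The procedure fails on $\eta$, since replacing its existential subformula with false changes the meaning. Section B.3 thus provides encodings for $\eta$.

Given a sentence $\chi$ over other symbols, take a fresh unary symbol $P$ and form

$$(\exists y\,P(y))\wedge\chi^P\wedge\neg P(x)\wedge\eta^{\neg P}(x),$$

where superscripts denote relativization. If $\chi$ has no finite model, this classifier is constantly false and thus expressible. Otherwise, add a fixed finite model of $\chi$, marked by $P$, to the encodings for $\eta$, and let $\mathbb Z_r$ act trivially on it. By Theorem 8, the classifier is hard. The claim follows from Trakhtenbrot's theorem that finite satisfiability of FO is undecidable. ∎

## C Proofs for Section 4

### C.1 Point 1 of Theorem 7

The truth value of $\varphi$ is an integer polynomial in the truth values of its CQs, and each monomial is again a CQ. Equalities can be removed by identifying variables, which does not change the count. This gives an expression $q=\sum_jc_j\,\#Q_j$.

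If $Q\preceq Q'$, then composition maps the answers of $Q'$ injectively to answers of $Q$. Similar CQs thus have equal counts. Similarity is decidable, so we can merge similar terms, delete zero terms, and search for smallest representatives. ∎

We need one property of a smallest representative $Q=(A,x,Y)$:

$(*)$ *Every homomorphism $A\to A$ that fixes $x$ and permutes $Y$ is an automorphism.*

Indeed, if it were not surjective, its image would induce a smaller similar CQ. A bijective endomorphism of a finite database is an automorphism.

### C.2 Points 2 and 3 of Theorem 7

Suppose $Q$ is not bridged. Then each connected component of its quantified variables is adjacent to at most one free variable. The atoms that meet such a component, with its variables existentially quantified, form a UQAFO formula. Hence $\#Q$ is tame.

Let $q_0$ be the sum of the terms that are not bridged. If these are all the terms, then $q=q_0$ is tame. Otherwise, choose a $\preceq$-minimal $Q=(A,x,Y)$ among the bridged terms, with coefficient $c_Q$. Let $w_0,w_1,\dots,w_{t+1}$, $t\ge1$, be a path witnessing that $Q$ is bridged.

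**The encoding.** For each $a\in\mathsf{dom}(A)$ take a separate set $V_a$. It is a copy of $\mathbb Z_r$ for $w_0$ and $w_{t+1}$, a copy of $\mathbb Z_r\times[K]$ for $w_1,\dots,w_t$, and a singleton otherwise. Exactly the following pairs are *compatible*:

- $u\in V_{w_0}$ and $(u,i)\in V_{w_1}$;
- $(u,i)\in V_{w_j}$ and $(u,i)\in V_{w_{j+1}}$, for $1\le j<t$;
- $(u,i)\in V_{w_t}$ and $v\in V_{w_{t+1}}$, provided that $b(u,v,i)=1$.

The domain of $D(b)$ is the union of the sets $V_a$. For every fact $R(\bar a)$ of $A$ and every choice of $s(a)\in V_a$ for the variables in it, include $R(s(\bar a))$ if any two consecutive path vertices occurring in $\bar a$ receive compatible values. Each fact depends on at most one bit. The map $\pi$ that sends $V_a$ to $a$ is a homomorphism $D(b)\to A$.

A *section* is a homomorphism $s\colon A\to D(b)$ with $\pi\circ s=\mathrm{id}$. Consecutive path vertices share a fact, so a choice of values $s(a)\in V_a$ is a section exactly if it is compatible along the whole path. The number of distinct restrictions of sections to $\{x\}\cup Y$ is therefore

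$$T(b)=|\{(u,v):\mathsf{or}_b(u,v)=1\}|.$$

**Recovering $T(b)$.** Let $d$ be the largest number of counted variables in a term. For $\mathbf m\in[d+1]^{\mathsf{dom}(A)}$, obtain $D_{\mathbf m}(b)$ by replacing each value in $V_a$ with $m_a$ clones. A fact holds on clones exactly if it holds on the originals. Under translation of the $\mathbb Z_r$-coordinates, these databases form boundedly many $c$-encodings, with $c$ independent of $r$.

A tuple of clones is an answer to a CQ exactly if the tuple of originals is. So, at a clone of $e\in V_x$, the result of $q-q_0$ on $D_{\mathbf m}(b)$ is

$$\sum_{Q_j\text{ bridged}}c_j\sum_{g}\ \prod_{y\in Y_j}m_{\pi(g(y))},$$

where $g$ ranges over the answers of $Q_j=(A_j,x_j,Y_j)$ at $e$ in $D(b)$. This is a polynomial in $\mathbf m$ of degree at most $d$, so its values on our grid determine its coefficients.

The coefficient of $\prod_{y\in Y}m_y$ comes from the answers $g$ for which $\pi\circ g$ is a bijection $Y_j\to Y$. Extend such a $g$ to a homomorphism $h$ with $h(x_j)=e$. Then $\pi\circ h$ witnesses $Q_j\preceq Q$, so $Q_j=Q$ by minimality. By $(*)$, $\sigma=\pi\circ h$ is an automorphism, and $s=h\circ\sigma^{-1}$ is a section with $s(x)=e$. Thus $g=s|_Y\circ\sigma|_Y$, and $g$ determines both factors. Conversely, every such pair of factors gives such an answer.

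Let $\gamma\ge1$ be the number of permutations of $Y$ induced by automorphisms of $A$ that fix $x$ and preserve $Y$. Summing the coefficient over all $e\in V_x$ gives $c_Q\,\gamma\,T(b)$. Hence the results of $q$ and $q_0$ determine $T(b)$. Since $G_\forall(b)$ holds exactly if $T(b)=r^2$, Theorem 8 proves Point 2.

**Random embeddings.** Run the network $O(\log n)$ times independently on each encoding, and take the most frequent output at each value. With probability at least $2/3$, all results are then correct. Using public randomness, the simulation in Section D.2 gives a protocol for $T(b)$ with $O(n\log n\cdot\mathrm{cost})$ bits, where $r=\Theta(n)$.

The parity of $r^2-T(b)=\sum_{u,v}\prod_i(1-b(u,v,i))$ is the generalized inner product of the complemented bits. For fixed $K$, this function on $N$ coordinates needs $\Omega(N)$ bits of bounded-error $K$-party communication [1]. Taking $N=r^2$ proves Point 3. ∎

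## D Proofs for Section 5

### D.1 A Norm Bound

Consider functions of bits that are divided into $K$ groups. In our application, group $i$ consists of the bits with last index $i$. A *cylinder product* is a function $f_1\cdots f_K$, where each $f_i$ is complex-valued, satisfies $|f_i|\le1$, and does not depend on group $i$. Let $\|f\|$ be the infimum of $\sum_j|\alpha_j|$ over all ways of writing $f$ as a linear combination of cylinder products with coefficients $\alpha_j$. This norm is subadditive and submultiplicative.

In a *protocol*, the players announce messages in a fixed order. A message of player $i$ depends only on earlier messages and on the bits outside group $i$. The indicator of a given transcript is a cylinder product, whose $i$-th factor checks the messages of player $i$. Hence a Boolean function determined by a transcript of $B$ bits has norm at most $2^B$.

**Lemma 12.** *For every $K\ge2$ there is an $\ell$ such that, whenever $\ell$ divides $r$, both $G_\forall$ and $G_\exists$ have norm at least $2^{r^2/\ell}$. Their restrictions to circulant inputs, viewed as functions of the bits $b(0,v,i)$, have norm at least $2^{r/\ell}$.*

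*Proof.* Consider one *block* of bits $b_{ji}$ with $j\in[\ell]$ and $i\in[K]$. Let the complements $e_{ji}=1-b_{ji}$ be independent and equal to 1 with probability $\rho=\ell^{-1/K}$. Put

$$g=\bigwedge_j\bigvee_i b_{ji}=\prod_j\Big(1-\prod_ie_{ji}\Big),\qquad h=\sum_j\prod_i(e_{ji}-\rho).$$

Then $\mathbb E[h]=0$ and

$$\mathbb E[gh]=-\ell\,(\rho(1-\rho))^K(1-\rho^K)^{\ell-1}=-(1-\rho)^K(1-1/\ell)^{\ell-1}.$$

This tends to $-1/\mathrm e$, so $|\mathbb E[gh]|\ge1/4$ for large $\ell$.

For a real function $H$ of independent groups $X_1,\dots,X_K$, let

$$\Box(H)=\mathbb E\prod_{\omega\in\{0,1\}^K}H(X_1^{\omega_1},\dots,X_K^{\omega_K}),$$

where $X_i^0,X_i^1$ are independent copies of $X_i$. Applying Cauchy–Schwarz once per group, as in [1], gives

$$|\mathbb E[Hf]|^{2^K}\le\Box(H)\quad\text{for every cylinder product }f.\tag{1}$$

We bound $\Box(h)$. Expanding the product gives one term for each map $J\colon\{0,1\}^K\to[\ell]$. By independence, its expectation has one factor for each nonempty fibre $\Omega$ of $J$, namely

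$$\prod_{i\in[K]}\ \prod_{\epsilon\in\{0,1\}}\mathbb E\big[(e_{11}-\rho)^{n_{i\epsilon}}\big],\qquad n_{i\epsilon}=|\{\omega\in\Omega:\omega_i=\epsilon\}|.$$

The first central moment is zero, and all higher ones have absolute value at most $\rho$. If $|\Omega|=1$, the factor is zero. If $|\Omega|\ge2$, then at least $K+1$ of the numbers $n_{i\epsilon}$ are positive, so the factor has absolute value at most $\rho^{K+1}=\rho/\ell$.

A partition of $\{0,1\}^K$ into $s$ fibres arises from at most $\ell^s$ maps $J$. Its total contribution is thus at most $\rho^s\le\rho$. The number of partitions depends only on $K$, so $\Box(h)\to0$ as $\ell\to\infty$. Fix $\ell$ with $|\mathbb E[gh]|\ge1/4$ and $\Box(h)\le8^{-2^K}$.

For each $u$, split the values $v$ into sets of size $\ell$. This gives $m=r^2/\ell$ independent blocks, with functions $g_1,\dots,g_m$ and $h_1,\dots,h_m$ as above. We have

$$G_\forall=\prod_tg_t,\qquad G_\exists=1-\prod_u\Big(1-\prod_{t\text{ a block of }u}g_t\Big).$$

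Both are multilinear in $g_1,\dots,g_m$, and the monomial containing all of them has coefficient $\pm1$. Let $H=h_1\cdots h_m$. Every other monomial has zero correlation with $H$, because $\mathbb E[h]=0$. Thus $|\mathbb E[GH]|\ge4^{-m}$ for both functions $G$.

On the other hand, $\Box(H)=\Box(h)^m$, so (1) gives $|\mathbb E[GH]|\le\|G\|\,8^{-m}$. Hence $\|G\|\ge2^m$.

On circulant inputs, both functions equal $\bigwedge_v\bigvee_ib(0,v,i)$. The same argument applies with $m=r/\ell$. ∎

### D.2 Proof of Theorem 8

Let $(\mathcal N_n)$ compute $q$, and let $\mathcal N'$ be the network for $q_0$ from Lemma 3. Let $k\ge1$ bound the numbers of values and of facts in all patterns of these networks.

In each case below we choose $K$ independently of $n$. We then take $c$ from the hypothesis and $\ell$ from Lemma 12. For large $n$, let $r$ be the largest multiple of $\ell$ with $cr\le n$, so that $r=\Theta(n)$. Each encoding has at most $cr$ values, and we identify them with elements of $[n]$. The outputs of $\mathcal N_n$ and $\mathcal N'$ on the encodings determine $G(b)$.

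Whether a map $h$ from a pattern to the domain of an encoding is a homomorphism depends on at most $k$ bits. If $K>k$, these bits miss some group. Assign $h$ to the first player whose group they miss.

**Finite-precision families.** Let $K=k+1$. The players simulate both networks on all encodings, maintaining that the current embeddings are determined by the transcript. This is true initially, because the initial embedding does not depend on $b$.

Consider a value $a$ and an output coordinate of a homomorphism query. Each player takes the homomorphisms assigned to them that map the root to $a$. They announce the number of these homomorphisms, and the sum and maximum of the associated products. There are at most $n^k$ products, each with at most $k$ factors, so this takes $O(p+\log n)$ bits. The announcements determine the sum, mean or maximum over all homomorphisms, and hence the next embedding.

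The whole transcript has $O(nLw(p+\log n))$ bits. By Lemma 12, it has at least $r^2/\ell$ bits. The cost is therefore $\Omega(n)$.

**Anonymous families.** Let $K=k+1$ and consider only circulant inputs. For each encoding, each pattern $F$, and each map $\tau$ from $\mathsf{dom}(F)$ to the orbits, the players determine the number $N_{F,\tau}$ of homomorphisms $h$ with $h(v)\in\tau(v)$ for all $v$. Each player announces the count for the maps assigned to them. There are boundedly many such numbers, so $O(\log r)$ bits suffice in total.

We claim that at every layer the embedding is constant on each orbit and determined by these numbers. This holds for the empty embedding. Suppose it holds for $\lambda$, and let $a$ lie in the orbit $O$. Since $\mathbb Z_r$ acts by automorphisms, each $\tau$ that maps the root to $O$ contributes exactly $N_{F,\tau}/|O|$ copies of

$$\prod_v\mu_v(\lambda(\tau(v)))$$

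to the multiset aggregated at $a$. This proves the claim for the next layer, for any aggregation and combination functions.

So $O(\log r)$ bits determine $G$ on circulant inputs. For large $r$ this contradicts the bound $r/\ell$ from Lemma 12. No anonymous family computes $q$.

**Exact families.** Let $S$ be the size of $\mathcal N_n$. Evaluate the nonlinear neurons in order, at every value of every encoding, branching on the sign test that each neuron performs. Once the earlier outcomes are fixed, the feed-forward computations are affine, and the input of the next neuron is a fixed real polynomial in $b$.

If the embedding of one layer has degree at most $\delta'$, then that of the next has degree at most $k\delta'+k$. The number of layers is bounded, so all degrees are at most a constant $\delta\ge1$. Let $K=\delta+1$.

At the end of a branch, each output is a polynomial of degree at most $\delta$. On inputs that follow the branch, its value is an integer of absolute value $n^{O(1)}$, which binary search finds with $O(\log n)$ further sign tests. Thus $G$ has a decision tree of depth $O(n(S+\log n))$ whose nodes test signs of real polynomials of degree at most $\delta$.

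We claim that the indicator of either outcome of such a test has norm $n^{O(1)}$. Every threshold function of $N$ Boolean variables has a representation with integer weights of absolute value $2^{O(N\log N)}$ [15]. Apply this with the $n^{O(1)}$ monomials as variables. The outcome becomes $P(b)\ge0$ for an integer polynomial $P$ of degree at most $\delta$, with $|P(b)|\le W$ and $\log W\le n^{O(1)}$.

The indicator of the interval $\{0,\dots,W\}$ in $\mathbb Z_{2W+1}$ has Fourier coefficients $\alpha_t$ with $|\alpha_0|\le1$ and $|\alpha_t|\le1/(2|t|)$ for $0<|t|\le W$. Therefore

$$[P(b)\ge0]=\sum_{|t|\le W}\alpha_t\exp\Big(\frac{2\pi\mathrm i\,t\,P(b)}{2W+1}\Big),\qquad\sum_t|\alpha_t|\le n^{O(1)}.$$

Every monomial of $P$ misses a group, so $P=P_1+\dots+P_K$ with $P_i$ independent of group $i$. Each exponential is thus a cylinder product, which proves the claim.

Multiplying along the branches of the tree and summing over its accepting leaves gives

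$$2^{r^2/\ell}\le\|G\|\le2^{O(n(S+\log n)\log n)}.$$

Hence $S=\Omega(n/\log n)$. All three conditions of Definition 2 hold, so $q$ is hard. ∎
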